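\documentclass{article}

\usepackage{times}
\usepackage{amsmath,amsfonts}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\newcommand{\inner}[1]{\langle #1 \rangle}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\w}[1]{w^{(#1)}}
\newcommand{\E}{\mathbb{E}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}{\par\noindent{\bf Proof\ }}{\hfill\rule{1.5ex}{1.5ex}\par\medskip}

\title{A short convergence proof for ``Update by Disagreement''}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two perceptrons that learn only when they disagree make few updates,
even if their labels are noisy. This is the main theorem of Malach and
Shalev-Shwartz (2017). We prove it by expanding a single square. The
idea is to follow the sum of the updates instead of the two
predictors. This sum starts at zero, and it has a small margin on
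every example that causes a disagreement. The proof needs no lemmas,
keeps the original assumptions, and improves the bound by a factor of
at least three.
\end{abstract}

\section{Introduction}

A learner that updates whenever it contradicts the observed label never
settles down under label noise, since even the correct classifier
contradicts the flipped labels. Malach and Shalev-Shwartz \cite{MS17}
therefore proposed to keep two predictors and to update both only when
their predictions differ. They analyzed this rule for the perceptron.
Suppose that the instances lie in the unit ball, that $w^*$ separates
the clean data with margin $1$, that labels are flipped with
probability $\mu<1/2$, and that both initial vectors have norm at most
$K$. Their Theorem 1 bounds the number $T$ of updates by
\begin{equation}\label{eqn:original}
\E[T] \le \frac{3\,(4K+1)}{(1-2\mu)^2}\,\|w^*\|^2 .
\end{equation}

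Here is why a short proof is possible. The two predictors receive the
same updates, so each equals its initial vector plus a common sum $s$.
An initial vector changes a score by at most $K$. Hence, if $s$ has
margin above $K$ on a clean example, both predictors are right and
nothing happens. This is all we need to know about the two predictors.
What remains is one vector, which starts at zero and moves only on
examples of margin at most $K$. On average, each such move reduces its
squared distance to a suitable multiple of $w^*$ by at least a fixed
amount, and a squared distance cannot become negative.

This argument proves (\ref{eqn:original}) with $3(4K+1)$ replaced by
$2(1-2\mu)K+1$. A separate example shows that the new bound is
asymptotically optimal as $(1-2\mu)K\to0$.

\section{Related Work}

There are two classical ways to prove that the perceptron converges.
The first, due to Block and Novikoff \cite{Block62,Novikoff62}, plays
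the growth of $\inner{w,w^*}$ against the growth of $\|w\|$. The proof
in \cite{MS17} is of this kind, and it is the only earlier proof of
(\ref{eqn:original}) that we know of. From it we take two facts: the
predictors receive identical updates, and the flip of a label is
independent of the decision to update on it.

The second way tracks the distance to a solution. It goes back to the
relaxation method \cite{Agmon54,Motzkin54}, and the version with a
rescaled solution is textbook material \cite[Chapter 5]{Duda73}.
Cesa-Bianchi, Gentile and Zaniboni \cite{CGZ06} use such a rescaling
to analyze selective sampling. Our potential is this classical one.

The closest relative of the vector $s$ is the perceptron with margin
\cite{Duda73,Krauth87}, which updates on every example of margin at
most $K$. For $\mu=0$ our bound equals its known bound,
$(2K+1)\|w^*\|^2$. Variants of the perceptron that tolerate noise
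appear, for example, in \cite{Bylander94,YZ17,CKST25}. They use
different update steps, and their guarantees concern the error of the
output.

Our contribution is the observation that ``Update by Disagreement''
obeys the margin condition for a single vector started at zero, so
that one classical potential handles the noise and the initialization
together. None of the cited results is used in our proofs.

\section{Method}

We recall the algorithm of \cite{MS17} in the case covered by their
theorem: perceptron updates, one example at a time. Algorithm 1 writes
it in terms of the sum $s_t$ of the updates made in the first $t$
rounds. This is only a change of notation, since the two weight vectors
after round $t$ are $\w{i}_t=\w{i}_0+s_t$. Any fixed convention for
$\sign(0)$ may be used.

\begin{algorithm}[H]
\caption{Update by Disagreement \cite{MS17}, for the perceptron}
\begin{algorithmic}
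\STATE \textbf{input}: initial vectors $\w{1}_0,\w{2}_0\in\reals^d$
\STATE $s_0 \leftarrow 0$
\FOR{$t=1,\dots,N$}
\STATE receive $(x_t,\tilde y_t)$
\STATE $\tau_t \leftarrow \mathbf{1}\big[\,\sign\inner{\w{1}_0+s_{t-1},x_t}
  \ne \sign\inner{\w{2}_0+s_{t-1},x_t}\,\big]$
\STATE $s_t \leftarrow s_{t-1}+\tau_t\,\tilde y_t\,x_t$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Theoretical analysis}

The setting is that of \cite{MS17}. The clean examples
$(x_t,y_t)\in\reals^d\times\{\pm1\}$ are drawn independently from a
distribution $\mathcal{D}$ under which, almost surely, $\|x\|\le1$ and
$y\inner{w^*,x}\ge1$. The observed label $\tilde y_t$ is obtained by
flipping $y_t$ with probability $\mu\in[0,1/2)$, using a fresh
independent coin in each round. We write $\rho=1-2\mu$, so that
averaging $\tilde y_t$ over this coin gives $\rho\,y_t$.

We ask two questions:
\begin{enumerate}
\item how many updates can the algorithm make?
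\item how much does a short proof lose in the bound?
\end{enumerate}
The following theorem answers the first. Since
$2\rho K+1\le 4K+1$, it implies (\ref{eqn:original}).

\begin{theorem}\label{thm:main}
Run Algorithm 1 for any number $N$ of rounds from any
$\w{1}_0,\w{2}_0$, and put $K=\max_i\|\w{i}_0\|$. The number of
updates $T=\sum_{t=1}^N\tau_t$ satisfies
\[
\E[T]\le\frac{2\rho K+1}{\rho^2}\,\|w^*\|^2 .
\]
\end{theorem}

\begin{proof}
If $\tau_t=1$, the predictors do not both output the clean label, so
$y_t\inner{\w{i}_0+s_{t-1},x_t}\le0$ for some $i$. As
$|\inner{\w{i}_0,x_t}|\le K$, we get
\begin{equation}\label{eqn:margin}
y_t\inner{s_{t-1},x_t}\le K \qquad\text{whenever } \tau_t=1 .
\end{equation}
Let $c=2K+1/\rho$ and $\Phi_t=\|s_t-c\,w^*\|^2$, which is bounded
because $\|s_t\|\le t$. Then
\begin{align*}
\E[\Phi_t-\Phi_{t-1}]
&=\E\Big[\tau_t\big(2\,\tilde y_t\inner{s_{t-1}-c\,w^*,x_t}+\|x_t\|^2\big)\Big]\\
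&=\E\Big[\tau_t\big(2\rho\,y_t\inner{s_{t-1}-c\,w^*,x_t}+\|x_t\|^2\big)\Big]\\
&\le\big(2\rho\,(K-c)+1\big)\,\E[\tau_t]\;=\;-\rho\,c\,\E[\tau_t].
\end{align*}
The first line expands the square. The second averages over the coin of
round $t$, which is independent of $(s_{t-1},x_t,y_t,\tau_t)$. The
third uses (\ref{eqn:margin}), $y_t\inner{w^*,x_t}\ge1$ and
$\|x_t\|\le1$, and then $2\rho K+1=\rho c$. Summing over $t$ gives
\[
\rho\,c\,\E[T]\le\Phi_0-\E[\Phi_N]\le c^2\|w^*\|^2 ,
\]
and we divide by $\rho c$.
\end{proof}

It is instructive to see which steps of \cite{MS17} have disappeared.
That proof shows that $\|\w{1}_t-\w{2}_t\|$ is invariant, and bounds the
growth of the norm separately for the predictor that errs and for the
other one. It makes a second estimate for the correlation with $w^*$,
and joins the two by the Cauchy--Schwarz and Jensen inequalities. It
then solves a quadratic inequality in $\sqrt{\E[T]}$, absorbing the
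terms that come from the initial vectors with the help of
$\|w^*\|\ge1$.\footnote{As written there, this last part replaces
$2K\|w^*\|$ by $\sqrt{4K+1}\,\|w^*\|$, which is an upper bound only for
$K\le(1+\sqrt2)/2$. The statement is unaffected, as
Theorem~\ref{thm:main} covers every $K$.}

Passing to $s_t$ removes the invariant, the two cases and the initial
terms. All three would remain if we applied the distance potential
directly to $\w{1}_t$. The potential, in turn, replaces the two
estimates by one, and that one is already linear in $\E[T]$.

We turn to the second question. The next lemma, proved in
Appendix~\ref{app:proofs}, plays no part in the proof above.

\begin{lemma}\label{lem:lower}
For every $\mu\in[0,1/2)$, $K>0$ and $\epsilon\in(0,1)$, there are
$\mathcal{D}$ and $w^*$ as above, with $d=3$, and two initial vectors
of norm $K$, such that $\E[T]\ge(1-\epsilon)\,\|w^*\|^2/\rho^2$ for all
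large enough $N$.
\end{lemma}

Thus Theorem~\ref{thm:main} is within a factor of $2\rho K+1$ of the
best bound of the form $C(\mu,K)\,\|w^*\|^2$. This factor tends to $1$
when the initial vectors shrink or the noise rate approaches $1/2$.

\section{Discussion}

We have derived the convergence theorem of \cite{MS17} from one margin
inequality and one telescoping sum. The proof also shows which
assumptions matter. Inequality (\ref{eqn:margin}) holds for a committee
of any size whose members all update when they are not unanimous, so
the bound holds for such a committee too. The flip probability may also
depend on the example and on the past, as long as it is at most $\mu$.
In that case $\rho$ is replaced, in the second line of the computation,
by some $\rho_t\ge\rho$. This only helps, because on update rounds it
multiplies a quantity that is at most $K-c<0$.

Like the original theorem, ours counts updates and does not bound the
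error of the final predictors. The examples in \cite{MS17} show that a
small error requires further assumptions. We have also not determined
the best constant in Theorem~\ref{thm:main} when $\rho K$ is large.

\appendix

\begin{center}
{\LARGE Supplementary Material}
\end{center}

\section{Proofs}\label{app:proofs}

\begin{proof} of Lemma~\ref{lem:lower}:
Take $0<a<\min\{1,1/(2K)\}$, to be chosen later, and let
$b=\sqrt{1-a^2}$. Let $y=1$ and $x=(a,bz)$, where $z$ is uniform on the
unit circle. Set $w^*=e_1/a$ and $\w{1}_0=-\w{2}_0=Ke_1$. The two scores
are $\inner{s,x}\pm Ka$. So the algorithm updates if
$|\inner{s,x}|<Ka$, and only if $|\inner{s,x}|\le Ka$.

Run the algorithm forever, and let $M$ be the total number of updates.
The first round is an update, so $M\ge1$. By Theorem~\ref{thm:main} and
monotone convergence, $M$ is almost surely finite and
$\E[T]\to\E[M]$ as $N\to\infty$. A label is read only after the
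decision to update, so we may take the labels used in successive updates
from an i.i.d.\ sequence of signs with mean $\rho$. Let $S_n$ be the sum
of its first $n$ terms. The final sum of updates is then
$s=(aS_M,v)$ for some $v\in\reals^2$.

Almost surely, a fresh example causes a disagreement at this final $s$
with probability zero, since otherwise another update would eventually
occur. This forces $b\|v\|\le a^2|S_M|$. Indeed, in the opposite case
$\inner{s,x}=a^2S_M+b\inner{v,z}$ vanishes at some $z$, and the
predictors disagree on an arc around it. Therefore
\[
b^2\|s\|^2=a^2b^2S_M^2+b^2\|v\|^2\le a^2(b^2+a^2)\,S_M^2=a^2S_M^2 .
\]
On the other hand, $\|x\|=1$, so each update increases $\|s\|^2$ by at
least $1-2Ka$. Combining the two facts,
\[
S_M^2\ge m\,M,\qquad\text{where } m=\frac{b^2(1-2Ka)}{a^2}.
\]
In particular $M\ge m$, because $|S_M|\le M$.

Fix $\delta\in(0,1)$. By the strong law of large numbers there is $n_0$,
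depending only on $\mu$ and $\delta$, such that with probability at
least $1-\delta$ we have $|S_n|\le(\rho+\delta)n$ for all $n\ge n_0$.
Choose $a$ so small that $m\ge n_0$ and
$m\ge(1-\delta)/a^2=(1-\delta)\|w^*\|^2$. On this event
$(\rho+\delta)^2M^2\ge mM$, and hence
\[
\E[M]\ge\frac{(1-\delta)^2}{(\rho+\delta)^2}\,\|w^*\|^2 .
\]
For small $\delta$ the right-hand side is strictly larger than
$(1-\epsilon)\|w^*\|^2/\rho^2$, and the lemma follows from
$\E[T]\to\E[M]$.
\end{proof}

\end{document}
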